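# Shrinking projections without convex half-spaces: midpoints for minimization and divergence for a saddle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inuwa, Chaipunya, Kumam and Salisu proposed to solve a monotone equilibrium problem in an Hadamard space by projecting the current iterate onto an intersection of half-spaces, which they assume to be convex. We ask what the method does without this assumption. For convex minimization we show, in every Hadamard space, that each projection exists, is unique, and is the midpoint of the iterate and its resolvent. If a minimizer exists, the iterates Δ-converge to one. For equilibrium problems the method can fail in dimension four. On $\mathbb R^2\times\mathbb H^2$, and hence among the positive definite $3\times3$ matrices, we construct a convex–concave problem with a unique solution and a starting point for which all projections are unique and the iterates go to infinity exponentially fast. For solvable problems on finite-dimensional Hadamard manifolds, bounded sequences of iterates converge if the dimension is two or an error bound holds.

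*2020 Mathematics Subject Classification.* 90C33, 65K15, 47H05, 53C23.

*Key words and phrases.* Equilibrium problems, shrinking projection method, tangent spaces, Hadamard manifolds.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of an Hadamard space $X$, and let $F:K\times K\to\mathbb R$. The *equilibrium problem* [3] asks for

$$x^\star\in K\ \text{ with }\ F(x^\star,y)\ge0\ \text{ for all }y\in K. \tag{1.1}$$

We write $E(K,F)$ for its set of solutions. Convex minimization and convex–concave saddle problems are the two basic examples.

The proximal algorithm iterates a resolvent of the problem. In [1], Bačák proved its Δ-convergence for convex functions on Hadamard spaces. Recent results cover monotone vector fields [7] and saddle functions [12].

To obtain strong convergence in Hilbert spaces, Takahashi, Takeuchi and Kubota [17] projected a fixed anchor onto a shrinking intersection of half-spaces

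$$H(x,y):=\{z\in X: d(z,y)\le d(z,x)\}.$$

The geodesic versions in [11, 13] work in spaces with *property* $(*)$, which says that all these sets are convex.

In [10], Inuwa, Chaipunya, Kumam and Salisu defined a resolvent $J_F$ through the tangent space product. Under $(*)$ they considered, up to a shift of index, the scheme

$$\begin{cases}x^0\in K_{-1}:=K;\\ y^n=J_F(x^n);\\ K_n=K_{n-1}\cap H_n,\quad H_n:=H(x^n,y^n);\\ x^{n+1}\in P_{K_n}x^n.\end{cases} \tag{1.2}$$

Here $P_Cx$ is the set of points of $C$ nearest to $x$. As in level methods [15], it is the current iterate that is projected.

Remark 3.1 of [10] asserts that (1.2) converges on all Hadamard manifolds, on the grounds that they satisfy $(*)$. However, by Busemann's theorem on flat bisectors [6], only those of constant curvature do; see [14] for related convexity claims. The scheme still makes sense on every finite-dimensional Hadamard manifold, because nearest points exist. It is therefore natural to ask: *does (1.2) need convex half-spaces at all?*

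The purpose of this paper is to show that the answer separates the two basic examples.

- For convex minimization, $(*)$ is never needed. In every Hadamard space, (1.2) is exactly the midpoint iteration of the resolvent (Theorem 3.1).
- For saddle problems, (1.2) can diverge exponentially on $\mathbb R^2\times\mathbb H^2$, even when the solution and all projections are unique (Theorem 3.2). So the conclusion of [10, Remark 3.1] is false for the scheme as stated.

We also give conditions under which bounded iterates converge (Proposition 3.2 and Theorem 3.3). We know of no earlier analysis of (1.2) with nonconvex half-spaces.

Two earlier ideas are related to our proofs. Theorem 3.1 is akin to the self-contractedness of Euclidean descent methods [4]. In Theorem 3.2 the function is built along the iterates. This is the resisting oracle technique of [16], used in negative curvature in [9].

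Section 2 collects the tools, and Section 3 contains the results and their proofs.

## 2. Preliminaries

We refer to [2, 5] for Hadamard spaces and Δ-convergence. The metric is jointly convex, and the midpoint $m=\frac12x\oplus\frac12y$ satisfies

$$d^2(m,z)\le\tfrac12d^2(x,z)+\tfrac12d^2(y,z)-\tfrac14d^2(x,y). \tag{2.3}$$

In a locally compact Hadamard space, closed balls are compact and Δ-convergence is strong convergence.

Let $\dot\gamma_{p,x}$ be the tangent vector at $p$ of length $d(p,x)$ pointing to $x$. We abbreviate the tangent space product as

$$G_p(x,y):=G_p[\dot\gamma_{p,x},\dot\gamma_{p,y}]=d(p,x)\,d(p,y)\cos\angle_p(x,y).$$

Angle comparison gives

$$2G_p(x,y)\ge d^2(p,x)+d^2(p,y)-d^2(x,y). \tag{2.4}$$

**Lemma 2.1.** *For all $p,x,z,u\in X$, we have $|G_p(x,z)-G_p(x,u)|\le d(p,x)\,d(z,u)$.*

*Proof.* We may assume $x,z,u\ne p$. Take points $\bar z,\bar u\in\mathbb R^2$ with polar coordinates $(d(p,z),\angle_p(x,z))$ and $(d(p,u),\angle_p(x,u))$. The angle between them is at most $\angle_p(z,u)$, so $|\bar z-\bar u|\le d(z,u)$ by (2.4). Now compare their first coordinates. □

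**Lemma 2.2.** *If $z\in H(x,y)$, then $d(x,z)\ge\frac12d(x,y)$, with equality only for $z=\frac12x\oplus\frac12y$.*

*Proof.* We have $d(x,y)\le d(x,z)+d(z,y)\le2d(x,z)$, and midpoints are unique. □

A bifunction is *monotone* if $F(x,y)+F(y,x)\le0$ on $K\times K$. Its resolvent [10] is

$$J_F(x):=\{z\in K:F(z,y)\ge G_z(x,y)\ \text{ for all }y\in K\}.$$

**Proposition 2.1** ([10, Proposition 3.4 and Lemma 3.5]). *Let $F$ be monotone with $\operatorname{dom}J_F\supset K$. Then $J_F$ is single-valued and nonexpansive on $K$, and its fixed point set is $E(K,F)$. Moreover,*

$$d^2(x^\star,J_Fx)+d^2(x,J_Fx)\le d^2(x^\star,x)\qquad(x\in K,\ x^\star\in E(K,F)). \tag{2.5}$$

In particular, $E(K,F)$ is closed and convex, and it lies in every $K_n$.

If $f:K\to\mathbb R$ is convex and lower semicontinuous and $F(x,y)=f(y)-f(x)$, then $J_F=\operatorname{prox}_f$ on $K$. That is, by [8, Proposition 3.8],

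$$z=\operatorname{prox}_f(x)\iff f(u)-f(z)\ge G_z(x,u)\ \text{ for all }u\in K. \tag{2.6}$$

Finally, we recall three facts about the hyperbolic plane of curvature $-1$. They follow from the trigonometry of right triangles.

- **(H1)** A line through $p$ making an angle $\alpha$ with $[p,o]$ has distance $t$ from $o$, where $\sinh t=\sinh d(o,p)\sin\alpha$.
- **(H2)** A ball of radius $a$ with center at distance $b>a$ is seen under a half-angle $\alpha$ with $\sin\alpha=\sinh a/\sinh b\le e^{a-b}$. A line at distance $t>0$ is seen under an angle of at most $4e^{-t}$.
- **(H3)** If $\hat o$ is the point of a line nearest to $o$, then $d(o,u)\ge d(o,\hat o)+d(\hat o,u)-\log4$ for all $u$ on the line.

## 3. Main results

We start with minimization. Neither convexity of $K_n$ nor compactness is available here, so the existence of the projections is part of the assertion.

**Theorem 3.1.** *Let $X$ be any Hadamard space, let $f:K\to\mathbb R$ be convex and lower semicontinuous, and let $F(x,y)=f(y)-f(x)$. Then for every $x^0\in K$ the scheme (1.2) is well defined, and*

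$$P_{K_n}x^n=\{\tfrac12x^n\oplus\tfrac12y^n\}\quad\text{for all }n\ge0.$$

*If $f$ has a minimizer $x^\star$, then $f(y^n)-f(x^\star)\le d^2(x^0,x^\star)/(n+1)$, and $\{x^n\}$ Δ-converges to a minimizer. The convergence is strong if $K$ is locally compact.*

*Proof.* Define the sequence by $x^{n+1}:=\frac12x^n\oplus\frac12y^n$. By Lemma 2.2, the first assertion follows once we show that $x^m\in H_n$ for all $m>n$.

Put $\delta_n:=d(x^n,y^n)$ and

$$e_n:=f(y^n)+\tfrac12\delta_n^2=\min_{u\in K}\big\{f(u)+\tfrac12d^2(x^n,u)\big\}.$$

Then $e_{n+1}\le f(y^n)+\frac18\delta_n^2\le e_n$. Consider

$$S_n:=\{z\in K: f(u)+\delta_nd(z,u)\le e_n\ \text{ for some }u\in K\}.$$

This set is convex, because $f$ is convex and $d$ is jointly convex. If $z\in S_n$ and $u$ is as in the definition, then Lemma 2.1 and (2.6) give

$$G_{y^n}(x^n,z)\le f(u)-f(y^n)+\delta_nd(z,u)\le\tfrac12\delta_n^2.$$

By (2.4), $d(z,y^n)\le d(z,x^n)$. Hence $S_n\subset H_n$.

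Taking $u=y^n$ shows that $x^{n+1}\in S_n$. Also $y^m\in S_n$ for $m\ge n$, since $f(y^m)\le e_m\le e_n$. By convexity and induction, $x^m\in S_n$ for all $m>n$, as required.

Now let $x^\star$ be a minimizer. By (2.4) and (2.6),

$$d^2(y^n,x^\star)\le d^2(x^n,x^\star)-2\big(e_n-f(x^\star)\big).$$

Then (2.3) yields

$$d^2(x^{n+1},x^\star)\le d^2(x^n,x^\star)-\big(e_n-f(x^\star)\big).$$

Since $\{e_n\}$ is nonincreasing, summation gives $e_n-f(x^\star)\le d^2(x^0,x^\star)/(n+1)$. This proves the rate and shows that $\delta_n\to0$.

By the demiclosedness principle [8, Theorem 2.7], every Δ-accumulation point is a minimizer. The sequence is Fejér monotone with respect to the minimizers, so it Δ-converges to one [8, Proposition 2.9]. □

For general bifunctions, compactness limits what can go wrong.

**Proposition 3.2.** *Let $K$ be locally compact, and let $F$ be monotone with $\operatorname{dom}J_F\supset K$ and $E(K,F)\neq\emptyset$. Then nearest points exist in (1.2), and for any choice of them every accumulation point of $\{x^n\}$ solves (1.1). If $E(K,F)=\{x^\star\}$, then either $x^n\to x^\star$ or $d(x^n,x^\star)\to\infty$.*

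*Proof.* Each $K_n$ is closed and nonempty, so nearest points exist. For $m>n$, Lemma 2.2 gives $d(x^n,J_Fx^n)\le2d(x^n,x^m)$. Thus the limit of any convergent subsequence is fixed by $J_F$.

Every solution $x^\star$ lies in $K_n$, so

$$d(x^{n+1},x^n)\le d(x^n,x^\star),\qquad d(x^{n+1},x^\star)\le2d(x^n,x^\star). \tag{3.7}$$

Suppose that $x^\star$ is the only solution and $d(x^n,x^\star)\not\to\infty$. Then $x^\star$ is an accumulation point. For $t>0$, only finitely many iterates lie in the compact set $\{x\in K:t\le d(x,x^\star)\le2t\}$, and by (3.7) the sequence cannot jump outward over it. Hence $d(x^n,x^\star)<t$ eventually. □

*Remark 3.1.* Under the same assumptions, suppose that $P_{K_n}x^n$ is replaced by $P_{K_n}x^0$. This is the form to which the proof of [10, Theorem 3.4] applies. Then $d(x^0,x^n)\le d(x^0,E(K,F))$, and the argument above shows that $x^n$ tends to the solution nearest to $x^0$, without $(*)$. The divergence below is therefore due to projecting the current iterate.

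We now prepare the example. Let $N$ be a large integer, and put

$$\varepsilon:=\frac{2\pi}{N-\frac52},\qquad\kappa:=\varepsilon^{-2}.$$

Let $\mathbb H$ be the hyperbolic plane of curvature $-\kappa^2$, and fix $o\in\mathbb H$. We use functions of the form

$$h=d(\cdot,o)+\sum_jc_j\,d(\cdot,C_j),\qquad c_j>0,\quad\sum_jc_j\le1, \tag{3.8}$$

where each $C_j$ is compact, convex and contains $o$. Then $g:=100\varepsilon(h-\sqrt\varepsilon)$ is convex and Lipschitz, and $o$ is its only minimizer.

The problem of minimizing $\tau$ subject to $g(v)\le\tau$ has the scaled Lagrangian

$$L(\tau,v;w):=\varepsilon\,[\tau+w(g(v)-\tau)].$$

On $K:=\{(\tau,w,v)\in\mathbb R^2\times\mathbb H:w\ge0\}$ we take the associated bifunction

$$\begin{aligned}F\big((\sigma,\omega,z),(\tau,w,v)\big)&:=L(\tau,v;\omega)-L(\sigma,z;w)\\&=\varepsilon\big[(1-\omega)(\tau-\sigma)+(\sigma-g(z))(w-\omega)+\omega(g(v)-g(z))\big].\end{aligned} \tag{3.9}$$

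It is continuous, monotone, concave in the first variable and convex in the second. The second expression shows that $E(K,F)=\{(g(o),1,o)\}$.

**Lemma 3.3.** *For every $x=(\tau,w,v)\in K$, the resolvent $J_Fx=(\sigma,\omega,z)$ exists and satisfies $d(o,z)\le d(o,v)$. It does not change if terms with $z\in C_j$ are added to (3.8). If $\tau\le\varepsilon/2$ and $N$ is large, then $\omega>0$ and*

$$\sigma-\tau=\varepsilon(\omega-1),\qquad\omega-w=\varepsilon(g(z)-\sigma),\qquad z=\operatorname{prox}_{\varepsilon\omega g}(v). \tag{3.10}$$

*Proof.* For $\omega\ge0$, define $\sigma$ and $z$ by the first and third equations, and put

$$\Theta(\omega):=\omega-w+\varepsilon(\sigma-g(z)).$$

Proximal points depend continuously on the parameter, and $g(z)\le g(v)$. So $\Theta$ is continuous and tends to $+\infty$. Choose $\omega=0$ if $\Theta(0)\ge0$, and a zero of $\Theta$ otherwise. Then $\Theta(\omega)(w'-\omega)\ge0$ for all $w'\ge0$. Together with (2.6) and (3.9), this gives $(\sigma,\omega,z)=J_Fx$.

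The proximal mapping is nonexpansive and fixes $o$, so $d(o,z)\le d(o,v)$. Adding to $g$ a nonnegative function that vanishes at $z$ can only increase $F(J_Fx,\cdot)$, so the resolvent at $x$ is unchanged. Finally, if $\tau\le\varepsilon/2$, then $\Theta(0)\le\varepsilon(-\varepsilon/2+100\varepsilon^{3/2})<0$. □

The next lemma uses negative curvature: a very small change of $h$ deflects its gradient line away from a very large ball.

**Lemma 3.4.** *Let $v\in\mathbb H$, $R:=d(o,v)>4D$ and $\kappa D\ge10$. Let $h$ be a finite sum (3.8) whose sets all lie in $B:=\bar B(o,R-4D)$. Then there is a compact convex set $C$, with $B\subset C\subset\bar B(o,R)$, such that*

$$\tilde h:=h+e^{-\kappa D}d(\cdot,C)$$

*has a nonzero gradient at every $z\in\bar B(v,D)$, and the line through $z$ tangent to this gradient has distance at least $R-4D$ from $o$.*

*Proof.* By rescaling, assume $\kappa=1$. Put $a:=R-4D$ and $b:=R-2D$. By continuity there is a point $p$ with $d(o,p)=b$ and $\angle_p(o,v)=3\pi/4$. Let $C$ be the closed convex hull of $B\cup\{p\}$.

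Since $d(p,v)\ge2D$, (H2) shows that both $B$ and $\bar B(v,D)$ are seen from $p$ under half-angles at most $\arcsin e^{-10}$. The sector at $p$ spanned by $B$ is convex, so it contains $C$. Hence, for $z\in\bar B(v,D)$, the segment $[p,z]$ makes an obtuse angle with every segment from $p$ into $C$. So $p$ is the point of $C$ nearest to $z$. Also $\sin\angle_p(o,z)\ge\frac12$.

All the distance functions involved are differentiable at $z$. For $e\in T_z\mathbb H$, let $\Omega(e)$ be $\sinh d(o,z)$ times the signed component of $e$ orthogonal to $[z,o]$. This is linear in $e$. By (H1), for unit $e$ the number $|\Omega(e)|$ is the hyperbolic sine of the distance from $o$ to the line tangent to $e$.

The gradient of each distance function in $h$ is tangent to a line meeting $B$. Therefore $|\Omega(\nabla h)|\le\sinh a$. The new term contributes, in absolute value, at least

$$\tfrac12e^{-D}\sinh b\ge\tfrac12e^{D}\sinh a.$$

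Thus $|\Omega(\nabla\tilde h)|\ge3\sinh a$. Since $|\nabla\tilde h|\le3$, the result follows. □

**Theorem 3.2.** *Let $\mathbb H^2$ be a hyperbolic plane of any constant negative curvature. There exist a closed convex set $K\subset\mathbb R^2\times\mathbb H^2$, a bifunction $F$ on $K$ and a point $x^0\in K$ such that:*

1. *$F$ is continuous, monotone, concave in the first variable and convex in the second;*
2. *$\operatorname{dom}J_F\supset K$ and $E(K,F)$ is a single point $x^\star$;*
3. *every set $P_{K_n}x^n$ in (1.2) is a single point;*
4. *$d(x^n,x^\star)\ge c\,(1+10^{-5})^n$ for some $c>0$ and all large $n$.*

The idea is as follows. The Euclidean coordinates make half a turn and run into the boundary of $H_0$. From then on the resolvent pushes against this wall, which forces long steps in the hyperbolic factor. Lemma 3.4 makes these steps lead away from $o$.

*Proof.* Multiplying the metric by a constant and $F$ by its square does not affect (1.2). So it suffices to work with $\mathbb H$ and (3.9), for which (1) and (2) are already proved. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and are uniform in all indices. At the end we fix one large $N$.

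Write $x^n=(\tau_n,w_n,v_n)$ and $y^n=(\sigma_n,\omega_n,z_n)$, and put

$$R_n:=d(o,v_n),\quad r_n:=d(v_n,z_n),\quad\zeta_n:=1-w_n-i\tau_n,\quad\xi_n:=1-\omega_n-i\sigma_n.$$

Then $x^n\in H_k$ if and only if $\Phi_{k,n}+\Psi_{k,n}\ge0$, where

$$\Phi_{k,n}:=\tfrac12\big(|\zeta_n-\zeta_k|^2-|\zeta_n-\xi_k|^2\big),\qquad\Psi_{k,n}:=\tfrac12\big(d^2(v_n,v_k)-d^2(v_n,z_k)\big).$$

We shall define $x^{n+1}\in K$ as the unique point nearest to $x^n$ in $H_n$ if $n<N$, and in $H_0\cap H_n$ if $n\ge N$. These sets contain $K_n$. To prove (3), it then suffices to check that $x^n\in H_k$ whenever $k<n$.

**Step 1: half a turn.** Begin with $h=d(\cdot,o)$. All terms added later will vanish at the points $z_k$ already constructed, so by Lemma 3.3 they do not change earlier steps.

Take $x^0=(\varepsilon,0,v_0)$ with $R_0=\sqrt\varepsilon$. Then $y^0=(0,0,v_0)$ solves (3.10), and

$$H_0=\{\tau\le\varepsilon/2\}.$$

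For $n<N$, let $x^{n+1}$ be the midpoint of $x^n$ and $y^n$. The points $v_n$ move along $[v_0,o]$ towards $o$.

As long as (3.10) holds, we have

$$\xi_n-\zeta_n=i\varepsilon\xi_n-\varepsilon g(z_n). \tag{3.11}$$

Since $|g|\le100\varepsilon^{3/2}$ on $[v_0,o]$ and $N=O(1/\varepsilon)$, this gives $|\xi_n|\le2$ for $n\le N$. Hence $r_n=O(\varepsilon^2)$, $d(v_0,z_n)=O(\varepsilon)$ and $g(z_n)=O(\varepsilon^2)$. In particular $z_n\ne o$, so $r_n=100\varepsilon^2\omega_n$.

It follows that $\zeta_{n+1}=\mu\zeta_n+O(\varepsilon^3)$ for $n<N$, where

$$\mu:=\frac{1-i\varepsilon/2}{1-i\varepsilon},\qquad1>|\mu|=1-O(\varepsilon^2),\qquad\arg\mu=\frac\varepsilon2+O(\varepsilon^3).$$

With $\rho_n:=|\mu|^n=1-O(\varepsilon)$ and $\theta_n:=n\varepsilon/2$, we obtain

$$\zeta_n=\rho_ne^{i(\theta_n-\varepsilon)}+O(\varepsilon^2),\qquad\xi_n=\rho_ne^{i\theta_n}+O(\varepsilon^2). \tag{3.12}$$

Now $\tau_1=\varepsilon/2$. For $2\le n\le N$ we have $0\le\theta_n-\varepsilon\le\pi+\varepsilon/4$, so $\tau_n\le\varepsilon/4+O(\varepsilon^2)$. By Lemma 3.3 and induction, (3.10)–(3.12) hold for all $n\le N$. In particular,

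$$w_N=2+O(\varepsilon),\qquad\tau_N=\varepsilon/4+O(\varepsilon^2).$$

We have $\Phi_{k,n}=\langle\xi_k-\zeta_k,\zeta_n-\xi_k\rangle+\frac12|\xi_k-\zeta_k|^2$. So (3.11) and (3.12) give, for $k<N$ and any value of $\zeta_n$,

$$\frac{\Phi_{k,n}}{\varepsilon\rho_k}=\operatorname{Im}(\zeta_ne^{-i\theta_k})+\frac\varepsilon2+O\big(\varepsilon^2(1+|\zeta_n|)\big). \tag{3.13}$$

If $k+2\le n\le N$, the right side equals $\rho_n\sin(\theta_{n-k}-\varepsilon)+\varepsilon/2+O(\varepsilon^2)$, which is positive. Also $\Psi_{k,n}\ge0$, because $v_n$ lies on $[v_{k+1},o]$. Since $x^{k+1}\in H_k$ by construction, we have $x^n\in H_k$ for all $k<n\le N$.

**Step 2: one step along the wall.** For $n\ge N$ put

$$a_n:=\sigma_n-\tau_n,\qquad b_n:=\omega_n-w_n,\qquad q_n:=\frac{b_n}{r_n},\qquad\beta_n:=\frac{\varepsilon/2-\tau_n}{a_n}.$$

Assume that $a_n,r_n>0$ and $0\le\beta_n<\frac12$. This will be verified in Step 3.

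Let $x=(\tau,w,v)\in H_0\cap H_n$ and $t:=d(v,v_n)$. We have $d(v,z_n)\ge|t-r_n|$, with equality exactly on the ray from $v_n$ through $z_n$. Therefore the vector $(\tau-\tau_n,w-w_n,t)$, whose norm is $d(x,x^n)$, lies in the wedge

$$\big\{u\in\mathbb R^3:\ u_1\le\beta_na_n,\quad a_nu_1+b_nu_2+r_nu_3\ge\tfrac12(a_n^2+b_n^2+r_n^2)\big\}.$$

The point of least norm in this wedge is $(\beta_na_n,\lambda b_n,\lambda r_n)$, where

$$\lambda=\frac12+\frac{(1-2\beta_n)a_n^2}{2(b_n^2+r_n^2)}.$$

Indeed, both constraints are active there, with positive multipliers $(\lambda-\beta_n)a_n$ and $\lambda$. So $H_0\cap H_n$ has a unique point nearest to $x^n$, namely

$$x^{n+1}=\Big(\frac\varepsilon2,\ w_n+q_ns_n,\ v_{n+1}\Big),\qquad s_n:=\frac{r_n}2+\frac{(1-2\beta_n)a_n^2}{2r_n(1+q_n^2)}, \tag{3.14}$$

where $v_{n+1}$ is at distance $s_n$ from $v_n$ on the ray through $z_n$. Moreover,

$$\Phi_{n,n+1}+\Psi_{n,n+1}=0,\qquad\Psi_{n,n+1}=r_ns_n-\tfrac12r_n^2. \tag{3.15}$$

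**Step 3: construction of $h$ and growth.** Put $D_n:=\varepsilon w_n$. We prove by induction on $n\ge N$ that

$$R_n\le2w_n,\qquad w_n+\frac{R_n}{25}\ge1.98,\qquad R_n-4D_n\ge R_{n-1}+10^{-4}, \tag{3.16}$$

the last inequality being required only for $n>N$. The first two hold for $n=N$ by Step 1, and together they imply $w_n\ge1.8$.

Suppose that (3.16) holds up to $n$. If $n>N$, then before computing $y^n$ we apply Lemma 3.4 with $v=v_n$ and $D=D_n$, and add the resulting term $e^{-w_n/\varepsilon}d(\cdot,C_n)$ to $h$. This is allowed: the earlier $z_k$ and $C_k$ lie in $\bar B(o,R_k)$, and hence in $\bar B(o,R_n-4D_n)\subset C_n$. Since $2w_j\ge R_j\ge10^{-4}(j-N)$, the sum of all coefficients added so far is $o(1)$, uniformly in $n$.

We now estimate $y^n$. By (3.10),

$$(1+\varepsilon^2)\omega_n=w_n+\varepsilon\big(g(z_n)-\tau_n+\varepsilon\big).$$

Here $g(z_n)=O(\varepsilon w_n)$ and $0\le\tau_n\le\varepsilon/2$, so $\omega_n=(1+O(\varepsilon^2))w_n$. Also $r_n\le200\varepsilon^2\omega_n\le D_n$. Thus, by Lemma 3.4 if $n>N$ and by Step 1 if $n=N$, the current $h$ is differentiable at $z_n$, with $|\nabla h(z_n)|=1+o(1)$. Consequently

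$$r_n=(100+o(1))\varepsilon^2w_n,\qquad a_n=(1+o(1))\varepsilon(w_n-1).$$

We have $\beta_N=\frac14+o(1)$ and $\beta_n=0$ for $n>N$, so Step 2 applies.

Next, $g(z_n)=100\varepsilon(R_n+o(1)w_n)$ and $0\le\sigma_n\le\varepsilon\omega_n$. Since $b_n=\varepsilon(g(z_n)-\sigma_n)$, we get

$$\Big|q_n-\frac{R_n}{w_n}\Big|\le0.02,\qquad\text{and so}\qquad-0.02\le q_n\le2.02. \tag{3.17}$$

By (3.14),

$$\frac{s_n}{w_n}=\frac{(1-2\beta_n)(1-1/w_n)^2}{200(1+q_n^2)}+o(1).$$

For $n>N$ use $w_n\ge1.8$ and (3.17). For $n=N$ use $w_N=2+o(1)$ and $|q_N|\le0.03$. In both cases,

$$10^{-4}w_n\le s_n\le10^{-2}w_n. \tag{3.18}$$

We claim that

$$(1-o(1))s_n\le R_{n+1}-R_n\le s_n. \tag{3.19}$$

The upper bound is the triangle inequality. For $n=N$ the step passes through $o$, so $R_{N+1}=s_N-R_N$ with $R_N\le\sqrt\varepsilon$.

For $n>N$, the line $\ell_n$ through $v_n,z_n,v_{n+1}$ is tangent to $\nabla h(z_n)$. By Lemma 3.4, its point $\hat o$ nearest to $o$ satisfies $d(o,\hat o)\ge R_n-4D_n$. We apply (H3) twice, noting that $\kappa^{-1}\log4\le D_n$. First, $d(\hat o,v_n)\le5D_n$. Then

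$$R_{n+1}\ge(R_n-4D_n)+(s_n-5D_n)-D_n.$$

As $D_n=O(\varepsilon s_n)$, this proves (3.19).

We can now check (3.16) at $n+1$.

- If $R_n\ge w_n$, then $q_n\ge0.98$, so $2w$ increases at least as much as $R$. If $R_n<w_n$, then $R_{n+1}\le1.01w_n$ and $w_{n+1}\ge0.99w_n$. This gives the first inequality.
- The increment of $w+R/25$ is at least $(-0.02+0.04-o(1))s_n>0$.
- The third inequality follows from (3.19), $D_{n+1}=O(\varepsilon s_n)$ and $s_n\ge1.8\cdot10^{-4}$.

The induction is complete. It defines an infinite sum $h$ of the form (3.8), and by Lemma 3.3 the corresponding $F$ satisfies $J_Fx^n=y^n$ for all $n$. By (3.16), (3.18) and (3.19), $R_{n+1}\ge(1+10^{-5})R_n$ for $n\ge N$. This gives (4).

**Step 4: the remaining half-spaces.** It remains to prove that $x^n\in H_k$ for $n>N$ and $1\le k<n$.

Put $l:=\max\{k,N\}$. The point $v_{l+1}$ lies on the ray from $v_k$ through $z_k$, beyond $z_k$. For $j>l$, the segment $[v_j,v_{j+1}]$ lies on $\ell_j$, and by (3.16),

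$$d(z_k,\ell_j)\ge R_j-4D_j-R_k\ge10^{-5}(j-l).$$

By (H2), these segments together are seen from $z_k$ under an angle of at most $4\sum_{m\ge1}e^{-10^{-5}\kappa m}=o(1)$. Hence $\angle_{z_k}(v_k,v_n)=\pi-o(1)$, and (2.4) gives

$$\Psi_{k,n}\ge(1-o(1))\,r_k(R_n-R_k)\ge0. \tag{3.20}$$

*Case $k<N$.* Since $\zeta_n=1-w_n-i\varepsilon/2$, formula (3.13) becomes

$$\frac{\Phi_{k,n}}{\varepsilon\rho_k}=(w_n-1)\sin\theta_k+\frac\varepsilon2(1-\cos\theta_k)+O(\varepsilon^2w_n).$$

If $k\le N-3$, then $\varepsilon/2\le\theta_k\le\pi-\varepsilon/4$. So $\Phi_{k,n}>0$, and $x^n\in H_k$ by (3.20).

If $k\in\{N-2,N-1\}$, then $\pi<\theta_k\le\pi+3\varepsilon/4$, and the right side is at least $\varepsilon(1-0.8(w_n-1))$. By (3.17) and (3.19), $w_n\le w_N+3R_n$. Thus $\Phi_{k,n}\ge-3\varepsilon^2R_n$. On the other hand, $r_k=(200+o(1))\varepsilon^2$ and $R_k\le\sqrt\varepsilon$, so (3.20) gives $\Psi_{k,n}\ge100\varepsilon^2R_n$. Again $x^n\in H_k$.

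*Case $k\ge N$.* We may assume $n\ge k+2$. Put $\Sigma:=\sum_{j=k+1}^{n-1}s_j$. Since $\tau_n=\tau_{k+1}$, (3.14) and (3.17) give

$$\Phi_{k,n}-\Phi_{k,k+1}=b_k(w_n-w_{k+1})=r_k\sum_{j=k+1}^{n-1}q_kq_js_j\ge-0.05\,r_k\Sigma.$$

By (3.18), $s_k=O(s_{k+1})=O(\Sigma)$. So (3.15), (3.19) and (3.20) give

$$\Psi_{k,n}-\Psi_{k,k+1}\ge r_k\big[(1-o(1))(s_k+\Sigma)-s_k\big]\ge\tfrac12r_k\Sigma.$$

Adding these inequalities and using (3.15), we obtain $x^n\in H_k$. □

**Corollary 3.1.** *The conclusion of Theorem 3.2 holds in the Hadamard manifold of positive definite $m\times m$ matrices with the affine-invariant metric, for every $m\ge3$.*

*Proof.* The matrices $\operatorname{diag}(A,b,I_{m-3})$, with $A$ positive definite of order two and $b>0$, form a closed convex subset. It is isometric to the product of $\mathbb R^2$ and a hyperbolic plane. The scheme (1.2) depends only on $K$ and $F$. □

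We finish with bounded iterates on manifolds, where the solution need not be unique. The next lemma provides a substitute for $(*)$.

**Lemma 3.5.** *Let $B$ be a closed ball in a finite-dimensional Hadamard manifold $X$. There is $c>0$ with the following property. Let $x,y,z,p\in B$ and $\delta:=d(x,y)>0$, and suppose that $z\in H(x,y)$ and $d^2(p,y)+\delta^2\le d^2(p,x)$. Then $[z,p]\subset H(x,y)$ in each of these cases:*

1. *$d^2(z,p)\le c\delta$;*
2. *$\dim X=2$ and $d(z,p)\le c$.*

*Proof.* Below, $C$ denotes constants depending only on $B$. Let $e$ be the unit vector at $y$ pointing to $x$. Since $d^2$ is smooth, Taylor's formula gives, uniformly in the $C^2(B)$ norm,

$$\varphi:=\frac{d^2(\cdot,y)-d^2(\cdot,x)}{2\delta}=\varphi_0+O(\delta),\qquad\varphi_0:=\langle e,\exp_y^{-1}(\cdot)\rangle.$$

Let $u:[0,l]\to\mathbb R$ be the restriction of $\varphi$ to $[z,p]$, parametrized by length. Then $u(0)\le0$ and $u(l)\le-\delta/2$.

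Suppose that $u$ is positive somewhere. Then it has a zero and a critical point. With $M:=\max|u''|$, we get $|u'|\le lM$ and $|u|\le l^2M$. Hence

$$\delta\le2l^2M. \tag{3.21}$$

Since $M\le C$, this is impossible in case (1) if $c$ is small.

In dimension two, take normal coordinates $(t_1,t_2)$ at $y$ with $t_1=\varphi_0$. The axis $\{t_1=0\}$ is a geodesic, so the Christoffel symbol $\Gamma^1_{22}$ vanishes on it. The geodesic equation then gives $|t_1''|\le C(|t_1|+|t_1'|)$ along unit-speed geodesics in $B$. Therefore

$$M\le C(l^2M+lM+\delta).$$

For small $l$ this yields $M\le2C\delta$, which contradicts (3.21) if $c$ is small. □

**Theorem 3.3.** *Let $X$ be a finite-dimensional Hadamard manifold, and let $F$ be monotone with $\operatorname{dom}J_F\supset K$ and $E:=E(K,F)\neq\emptyset$. Let $\{x^n\}$ be a bounded sequence generated by (1.2), with any choice of nearest points.*

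1. *If $\dim X=2$, then $\{x^n\}$ converges to a point of $E$.*
2. *If there is $\eta\ge1$ with $d(x^n,E)\le\eta\,d(x^n,y^n)$ for all $n$, then $\{x^n\}$ converges to a point of $E$ at a geometric rate.*

*Proof.* Choose a closed ball containing all the points $x^n$, $y^n$ and $P_Ex^n$, and take $c$ from Lemma 3.5. By (2.5), the lemma applies with $(x,y)=(x^k,y^k)$ and with $p$ any solution in this ball. If $x^k=y^k$, then $H_k=X$ and there is nothing to check.

Whenever $x^\star\in E$ and $[x^{n+1},x^\star]\subset K_n$, the point $x^{n+1}$ is the projection of $x^n$ onto this segment. In that case

$$d^2(x^{n+1},x^\star)+d^2(x^{n+1},x^n)\le d^2(x^n,x^\star). \tag{3.22}$$

(1) By Proposition 3.2, there is an accumulation point $x^\star\in E$. If $d(x^n,x^\star)\le c/2$, then (3.7) and Lemma 3.5(2) give $[x^{n+1},x^\star]\subset K_n$. By (3.22), $d(x^n,x^\star)$ is eventually nonincreasing, so it tends to $0$.

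(2) By Proposition 3.2, $d_n:=d(x^n,E)\to0$. Choose $n$ with $d_n=\min_{k\le n}d_k$ and $4\eta d_n\le c$. Let $x^\star$ be the solution nearest to $x^n$. By (3.7), for all $k\le n$,

$$d^2(x^{n+1},x^\star)\le4d_n^2\le c\,d_k/\eta\le c\,d(x^k,y^k).$$

So Lemma 3.5(1) gives (3.22). By Lemma 2.2, $d(x^{n+1},x^n)\ge d_n/(2\eta)$, and therefore

$$d_{n+1}^2\le\Big(1-\frac1{4\eta^2}\Big)d_n^2.$$

The argument now repeats at $n+1$, so $d_n$ decreases geometrically. Since $d(x^{n+1},x^n)\le d_n$, the conclusion follows. □

## Conclusion and remarks

For convex minimization, the earlier half-spaces in (1.2) never affect the iterates. The method therefore needs no convexity of half-spaces in any Hadamard space. We make no claim of strong convergence when $K$ is not locally compact.

For saddle problems, rotation can bring the iterates back to an earlier half-space. In Theorem 3.2, the single retained half-space $H_0$ is enough to drive them to infinity.

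We have not decided whether such an escape can occur on manifolds of dimension two or three. We also leave open whether bounded iterates always converge on manifolds of dimension at least three when there are several solutions and no error bound.
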